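# Prediction Consistency Without Concentration: A Short Proof of the Local Stability Guarantee for Tabular LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models fine-tuned on the same tabular task can be equally accurate and still disagree on individual inputs. Hamman, Dissanayake, Mishra, Lecue and Dutta introduced a *local stability* score that anticipates such disagreement from a single model. Their main theorem says that, up to a tolerance, the score bounds the prediction of a target model from below, with a failure probability that is exponentially small in the number of samples. We give a proof of a few lines that uses no concentration inequality. The score never exceeds the model's own confidence, and one averaged Taylor expansion shows that this confidence is close to the target. Under the same assumptions, this gives failure probability zero at half the original tolerance. We also show that the new tolerance is optimal in the worst case.

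## 1. Introduction

Fine-tuned large language models (LLMs) can classify tabular data from few labeled examples (Hegselmann et al., 2023). However, a change of random seed can reverse an individual decision while leaving the overall accuracy intact. This *fine-tuning multiplicity* matters in lending and medicine, and detecting it by retraining is expensive.

Hamman et al. (2025) instead score a prediction by querying one model at $k$ random points near the input. Their Theorem 1 states that the score exceeds the target prediction by more than $\epsilon$ with probability at most $\exp(-k\epsilon^2/32)$, provided that $\epsilon$ is above a threshold set by the model class. Their proof introduces a four-term auxiliary random variable and bounds its conditional mean with two Taylor expansions. It then applies Hoeffding's inequality conditionally on the model, averages over models, adjusts the exponent, and converts the result into a statement about the score. This leads us to ask: *Does the guarantee depend on the randomness of the samples at all?* We show that it does not. Our contributions are the following.

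- **A short, deterministic proof.** We derive the guarantee from the inequality $a-|b-a|\le b$ and Taylor's theorem in one variable (see Theorem 1 and App. A). No other result is needed.

- **A stronger conclusion from fewer hypotheses.** The bound holds for every choice of sample points, and the threshold is halved. The proof does not use unbiasedness, independence of the samples, boundedness of the outputs, or discreteness of the model class.

- **Optimality of the threshold.** A class of two models shows that the threshold cannot be lowered in general, even if an exponentially small failure probability is allowed (see Proposition 1). The main proof does not rely on this example.

***Related Works:*** Disagreement among equally accurate models is known as the Rashomon effect (Breiman, 2001) or predictive multiplicity (Marx et al., 2020). Dutta et al. (2022) scored counterfactual explanations for tree ensembles by a local mean penalized by local variability. The formula studied here appears as the relaxed stability measure of Hamman et al. (2023), who analyze a Lipschitz variant through Gaussian concentration. Xu and Wu (2024) extend that analysis to more general model changes, and Banerjee et al. (2026) study a related score for ensembles. Both use McDiarmid's inequality and work under different hypotheses from ours.

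The closest work is the proof in Appendix B of Hamman et al. (2025), which is the only earlier proof of this theorem that we know of. Both of our ingredients have counterparts there. That proof applies $a-|b-a|\le b$ to the target model, and its Lemma 3 expands each of the two models around a sampled point in order to compare their increments. We apply the inequality to the *fine-tuned* model, and we use the expansion to bound the *difference of the two models at the input itself*. With these two changes, nothing random remains to be controlled. Averaging a Taylor expansion over its base point is a classical device in approximation theory (see Dupont and Scott, 1980).

**Preliminaries:** Fix an embedded input $\mathbf x\in\mathbb R^d$ and a radius $\sigma>0$, and let $B=\{\mathbf y:\|\mathbf y-\mathbf x\|<\sigma\}$. A model is a function $f$, defined at least on $B$, whose value in $[0,1]$ is the probability assigned to a fixed class of interest. We write $\bar f$ for the target model, $F$ for the random fine-tuned model, and $f$ for a realization of $F$. Neighbors of $\mathbf x$ are drawn, independently of $F$, from an arbitrary probability distribution $\mu$ on $B$. The symbol $\mathbb E_X$ denotes expectation over $X\sim\mu$. Vectors carry the Euclidean norm and matrices the operator norm.

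## 2. A Deterministic Guarantee on Prediction Consistency

### 2.1. The Measure: Local Stability

**Definition 1** (Local Stability; Hamman et al., 2025). Given $k\ge1$ points $\mathbf x_1,\dots,\mathbf x_k$ drawn independently from $\mu$, the local stability of $f$ at $\mathbf x$ is

$$
S_{k,\sigma}(\mathbf x,f)=\frac1k\sum_{i=1}^k\Big(f(\mathbf x_i)-|f(\mathbf x)-f(\mathbf x_i)|\Big).
$$

A neighbor with higher confidence than $\mathbf x$ contributes exactly $f(\mathbf x)$, because the penalty cancels the gain. A neighbor with lower confidence contributes less. Sampling can therefore only pull the score below $f(\mathbf x)$, whereas the guarantee can fail only when the score is too high.

### 2.2. Theoretical Guarantees

We work under Assumption 1 of Hamman et al. (2025), written here in our notation.

**Assumption 1.** With probability one, $F$ belongs to a class $\mathcal F$ of models, and the following conditions hold.

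- **(i) Unbiasedness.** $\mathbb E[F(\mathbf y)]=\bar f(\mathbf y)$ at each input $\mathbf y$.
- **(ii) Closeness on average.** Every $f\in\mathcal F$ satisfies $\mathbb E_X|(f-\bar f)(X)|\le\alpha$ and $\mathbb E_X\|\nabla(f-\bar f)(X)\|\le t$.
- **(iii) Smoothness.** The target $\bar f$ and every $f\in\mathcal F$ are twice differentiable on $B$, with Hessians of norm at most $L$ there.

Since $X$ is independent of $F$, the averages in (ii) are the conditional expectations given $F=f$ that appear in the original statement. The original Hessian bound is imposed at all points (see their Lemma 3), and we need it only on $B$. We never use (i). Define

$$
\eta:=\alpha+t\sigma+L\,\mathbb E_X\|X-\mathbf x\|^2\;\le\;\alpha+t\sigma+L\sigma^2 .
$$

**Theorem 1** (Deterministic Guarantee). *Under parts (ii) and (iii) of Assumption 1, for every $f\in\mathcal F$, every $k\ge 1$ and all points $\mathbf x_1,\dots,\mathbf x_k\in B$,*

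$$
S_{k,\sigma}(\mathbf x,f)\;\le\;f(\mathbf x)\;\le\;\bar f(\mathbf x)+\eta. \tag{1}
$$

*Consequently, for all $\epsilon\ge\eta$,*

$$
\Pr\big(\bar f(\mathbf x)\ge S_{k,\sigma}(\mathbf x,F)-\epsilon\big)\;=\;1\;\ge\;1-\exp\Big(\frac{-k\epsilon^2}{32}\Big). \tag{2}
$$

The complete proof is in App. A.

**Recovering the Original Guarantee.** Theorem 1 of Hamman et al. (2025) asserts the lower bound in (2) for all $\epsilon>\epsilon'$, where $\epsilon'=2(\alpha+t\sigma)+\mathcal O(L\sigma^2)$. In their proof, the remainder arises as twice the Hessian term $L\,\mathbb E_X\|X-\mathbf x\|^2$, so $\epsilon'=2\eta$. Thus (2) contains their theorem in full, with no loss in the implied constant.

**Interpretation for Competing Models.** The proof gives the two-sided bound $|f(\mathbf x)-\bar f(\mathbf x)|\le\eta$ for every $f\in\mathcal F$. Any two models $f,f'\in\mathcal F$ therefore satisfy

$$
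f'(\mathbf x)\;\ge\; f(\mathbf x)-2\eta\;\ge\; S_{k,\sigma}(\mathbf x,f)-2\eta .
$$

If one model scores above $\frac12+2\eta$, then every model in $\mathcal F$ gives the class of interest a probability above $\frac12$, and all of them predict the same label.

**Tightness of the Threshold.** One might hope that a large sample would permit a tolerance below the deterministic one. For thresholds that depend only on $\alpha,t,\sigma$ and $L$, it does not.

**Proposition 1** (Optimality). *Let $\alpha,t,L\ge0$ and $\sigma>0$, and suppose that $0<\epsilon<\alpha+t\sigma+L\sigma^2\le\frac19$. There exist $\mu$, $F$ and $\bar f$ on a ball of radius $\sigma$ that satisfy all of Assumption 1, and a number $p>0$, such that*

$$
\Pr\big(\bar f(\mathbf x)\ge S_{k,\sigma}(\mathbf x,F)-\epsilon\big)\le1-p\qquad\text{for every }k\ge1 .
$$

*In particular, the lower bound $1-\exp(-k\epsilon^2/32)$ fails for all large $k$.*

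The constant $\frac19$ serves only to keep the outputs in $[0,1]$. The construction is in App. B.

## 3. Discussion

The guarantee comes entirely from Assumption 1, which already forces every fine-tuned model to lie within $\eta$ of the target at $\mathbf x$. By (1), the plain confidence $f(\mathbf x)$ enjoys the same guarantee, and the lower bound it gives on $\bar f(\mathbf x)$ is at least as good. Hamman et al. (2025) find experimentally that local stability usually tracks multiplicity better than confidence does, and that it improves with $k$. Our result does not contradict these findings, but it shows that this guarantee does not explain them.

**Limitations.** As in the original theorem, the constants $\alpha$, $t$ and $L$ involve the unknown target and cannot be computed from one model. Proposition 1 is a worst-case statement over sampling distributions, and its example uses a point mass. A particular distribution, such as a truncated Gaussian, may admit a smaller threshold.

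## A. Proof of the Deterministic Guarantee

*Proof of Theorem 1.* Fix $f\in\mathcal F$. Each term $f(\mathbf x_i)-|f(\mathbf x)-f(\mathbf x_i)|$ is at most $f(\mathbf x)$, and hence so is their average. This is the first inequality in (1).

For the second, let $g=f-\bar f$, so that $\|\nabla^2g\|\le2L$ on $B$ by (iii). For any $\mathbf y\in B$, the segment from $\mathbf y$ to $\mathbf x$ lies in $B$. Taylor's theorem with Lagrange remainder gives a point $\xi$ on this segment such that

$$
\begin{aligned}
|g(\mathbf x)|&=\Big|g(\mathbf y)+\nabla g(\mathbf y)^{\top}(\mathbf x-\mathbf y)+\tfrac12(\mathbf x-\mathbf y)^{\top}\nabla^2g(\xi)(\mathbf x-\mathbf y)\Big|\\
&\le|g(\mathbf y)|+\sigma\|\nabla g(\mathbf y)\|+L\|\mathbf y-\mathbf x\|^2 .
\end{aligned}
$$

The left side does not depend on $\mathbf y$. Averaging the last line over $\mathbf y\sim\mu$ and using (ii), we get $|g(\mathbf x)|\le\eta$, which proves (1). Since $F\in\mathcal F$ with probability one, (2) follows. $\qquad\blacksquare$

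## B. Proof of Optimality

*Proof of Proposition 1.* Take $d=1$ and $\mathbf x=0$, so that $B=(-\sigma,\sigma)$. Choose $r\in(0,\sigma)$ close enough to $\sigma$, and $p\in(0,1)$ small enough, that

$$
(1-p)(\alpha+tr+Lr^2)>\epsilon .
$$

Let $\mu$ be the point mass at $r$, and define on $B$

$$
h(u)=\alpha+t(r-u)+L(r-u)^2,\qquad f^1(u)=\tfrac12+\tfrac L2u^2,\qquad f^2=f^1-h .
$$

Let $F=f^1$ with probability $p$ and $F=f^2$ otherwise, and set $\bar f=pf^1+(1-p)f^2$. On $B$ we have $|h|\le4(\alpha+t\sigma+L\sigma^2)\le\frac49$ and $|f^1-\frac12|\le\frac1{18}$. Hence all three models take values in $[0,1]$.

We now check Assumption 1. Part (i) holds by the definition of $\bar f$. Part (ii) holds because $f^1-\bar f=(1-p)h$ and $f^2-\bar f=-ph$, while $|h(r)|=\alpha$ and $|h'(r)|=t$. Part (iii) holds because the second derivatives of $f^1$, $f^2$ and $\bar f$ are $L$, $-L$ and $(2p-1)L$.

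Finally, $f^1(r)\ge f^1(0)$, so $S_{k,\sigma}(0,f^1)=f^1(0)$ for every $k$. On the event $F=f^1$, which has probability $p$, we therefore have

$$
S_{k,\sigma}(0,F)-\bar f(0)=(1-p)h(0)=(1-p)(\alpha+tr+Lr^2)>\epsilon . \qquad\blacksquare
$$
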